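# THE NUMBER OF RANK-ONE UPDATES IN DIKIN-TYPE AFFINE SCALING FOR THE $P_*(\kappa)$-MATRIX LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Huang and Zhou combined high-order correctors with rank-one updating in a Dikin-type affine scaling algorithm. We determine how many updates such an algorithm needs when the order, the step lengths and the coordinates to be refreshed are chosen freely. We consider runs that stay in a fixed $\ell_\infty$-neighborhood of the central path, keep the stored scaling within relative error $1/2$, and at most quadruple any variable in one step. Reducing the gap by the factor $e^{-K}$ then takes
$$\Theta\big(\min\{(1+\kappa)n,\ \sqrt{1+\kappa}\,n^{3/2}\}\,K\big)$$
updates in the worst case. The lower bound assumes $K\ge C$ and $n\ge CK^2\ln^2(2+\kappa)$ for a constant $C$. The first term is attained without correctors by a new updating rule. For $n\ge C\ln^2(2+\kappa)$, the customary rule with a fixed tolerance can stall the first-order algorithm once the tolerance exceeds a constant multiple of $((1+\kappa)n)^{-1/2}$, and this order is sharp.

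*Key words:* linear complementarity problem, $P_*(\kappa)$-matrix, affine scaling algorithm, rank-one updating, lower bound

## 1. Introduction

Given $M\in\Re^{n\times n}$ and $q\in\Re^n$, the linear complementarity problem (LCP) asks for $x,s\in\Re^n$ with
$$s=Mx+q,\qquad x^Ts=0,\qquad (x,s)\ge0. \tag{1}$$
We assume that $M$ is a $P_*(\kappa)$-matrix [8] for a known $\kappa\ge0$. This means that for every $d\in\Re^n$ the products $\pi_i=d_i(Md)_i$ satisfy $\sum\pi_i+4\kappa\sum\max(\pi_i,0)\ge0$. The case $\kappa=0$ is the monotone LCP. Throughout, $N=(1+\kappa)n$.

Jansen, Roos and Terlaky [5] introduced the generalized Dikin-type directions, and such methods were extended to $P_*(\kappa)$-matrices in [4]. High-order correctors for Dikin-type steps were analyzed in [6]. Karmarkar's rank-one updating [7] refreshes a coordinate of the scaling only after it has drifted by a tolerance $\gamma$. It saves a factor $\sqrt n$ in path-following and potential reduction methods [1, 9], and Mizuno [11] gave a linear programming algorithm with at most one update per iteration. Delayed updates in an $\ell_\infty$-neighborhood are controlled in [2] by a dedicated centering potential.

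Wang, Huang and Zhou [15] applied both correctors and Karmarkar's rule to the Dikin-type directions. They stated an asymptotic bound of $O((1+\kappa)n^3L)$ operations, for input size $L$, with a constant $\gamma$. More recently, Ma, Végh and Vladu [10] broke the linear dependence on $\kappa$. They reduce the gap by a constant factor with $O(\min\{(1+\kappa)\sqrt n,\ \sqrt{1+\kappa}\,n^{9/8}\})$ linear systems.

In this paper we ask for the best updating rule for the algorithm of [15]. For the runs described in the abstract, and under the size conditions stated there, the answers are as follows.

* The optimal number of updates is $\Theta(\min\{N,n\sqrt N\}K)$ (Theorems 2 and 3). For $\kappa\le n$ it is therefore linear in $1+\kappa$, although $O(\sqrt NK)$ iterations suffice (Theorem 1).
* One of the two techniques alone always attains this order: rank-one updating when $\kappa\le n$, and correctors when $\kappa\ge n$.
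* The largest usable fixed tolerance has order $N^{-1/2}$ without correctors. It has order $N^{-1/4}$ with correctors and a simple safeguard (Theorems 1 and 4).

With classical linear algebra, the two upper bounds cost $O((1+\kappa)n^3K)$ and, if $\ln(1+\kappa)\le n$, $O(\sqrt{1+\kappa}\,n^{3.5}K)$ operations. In that model they improve the two bounds of [10] by factors $n^{1/2}$ and $n^{5/8}$.

Theorem 4 shows that Theorem 1 of [15] fails for a constant tolerance such as $\gamma=0.1$, already for monotone problems and first-order steps. The error lies in inequality (8) of that paper, where the bounds on $x/\tilde x$ and $s/\tilde s$ are multiplied by direction components of either sign. Our Theorem 2 recovers the announced operation count by a different rule.

## 2. An $r$-Order Algorithm

Products, quotients and powers of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. Fix $\beta\in(0,1)$ and $\ell\ge1$. The letters $c,C$ denote positive constants that depend only on $\beta,\ell$ and may change from line to line. The same holds for the constants in $O(\cdot)$ and $\asymp$. Write $w=xs$, $\mu=x^Ts/n$ and
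$$\mathcal N_\infty(\beta)=\{(x,s)>0:\ s=Mx+q,\ |w_i-\mu|\le\beta\mu\text{ for all }i\}.$$

The algorithm starts at $(x^0,s^0)\in\mathcal N_\infty(\beta)$ and keeps a *stored pair* $(\tilde x,\tilde s)$. Let $K\ge1$.

**Step 0.** Put $k=0$ and $(\tilde x,\tilde s)=(x^0,s^0)$.

**Step 1.** Let $(x,s)=(x^k,s^k)$. Stop if $\mu^k\le e^{-K}\mu^0$.

**Step 2.** Choose some indices $i$ and *refresh* them: $(\tilde x_i,\tilde s_i):=(x_i,s_i)$.

**Step 3.** With $p=-w(w/\mu)^\ell$, solve $d_s^{(1)}=Md_x^{(1)}$, $\ \tilde sd_x^{(1)}+\tilde xd_s^{(1)}=p$.

**Step 4.** For $2\le j\le r$, solve $d_s^{(j)}=Md_x^{(j)}$, $\ \tilde sd_x^{(j)}+\tilde xd_s^{(j)}=-\sum_{l=1}^{j-1}d_x^{(l)}d_s^{(j-l)}$.

**Step 5.** Choose $h=h_k>0$ and put $(x^{k+1},s^{k+1})=(x,s)+\lambda\sum_{j=1}^rh^j(d_x^{(j)},d_s^{(j)})$. Increase $k$ and return to Step 1.

Our algorithms use $\lambda=1$. The lower bounds allow any $\lambda\in[1,2]$, since [15] takes $\lambda=1+\gamma$. The step length $\alpha$ of [15] corresponds to $h=\alpha\mu^\ell/\|w^\ell\|$.

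A refresh changes one row of $\operatorname{diag}(\tilde s)+\operatorname{diag}(\tilde x)M$. It is thus one rank-one update of the inverse and costs $O(n^2)$ operations.

The stored pair has *tolerance* $\gamma$ if
$$|x_i-\tilde x_i|\le\gamma\tilde x_i,\qquad |s_i-\tilde s_i|\le\gamma\tilde s_i\qquad(1\le i\le n). \tag{2}$$
A run is *admissible* if its iterates lie in $\mathcal N_\infty(\beta)$, condition (2) holds with $\gamma=1/2$ in Step 3, and
$$x^{k+1}\le4x^k,\qquad s^{k+1}\le4s^k. \tag{3}$$
Condition (3) is weaker than the step bound stated in [15, Lemma 4].

Let $\gamma\le1/2$. The *$\gamma$-rule* of [15] refreshes exactly the indices that violate (2). The *safeguarded $\gamma$-rule* also tests the new point before accepting it. If that point violates (2) at an index with $(\tilde x_i,\tilde s_i)\ne(x_i^k,s_i^k)$, the index is refreshed at $(x^k,s^k)$ and Steps 3–5 are repeated with the same $h$.

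Put $\tilde w=\tilde x\tilde s$, $g=p/\tilde w$, $u^{(j)}=d_x^{(j)}/\tilde x$ and $v^{(j)}=d_s^{(j)}/\tilde s$. At a point of $\mathcal N_\infty(\beta)$ with tolerance $1/2$,
$$\tilde w_i\asymp\mu,\qquad -C\le g_i\le-c. \tag{4}$$
Let $\Delta u=\sum_{j\le r}h^ju^{(j)}$ and $\Delta v=\sum_{j\le r}h^jv^{(j)}$. Split $\Delta u\Delta v=Q+R$, where $Q$ collects the terms of degree at most $r$ in $h$. Steps 3 and 4 give
$$\Delta u+\Delta v=hg-Q. \tag{5}$$
If $r=1$, then $Q=0$ and $x/\tilde x+s/\tilde s$ decreases between refreshes. Hence $x^{k+1}<2\tilde x\le4x^k$, and likewise for $s$. So (3) is automatic for first-order runs.

For $\lambda=1$, with $\bar u=x/\tilde x-1$ and $\bar v=s/\tilde s-1$, expanding the product gives
$$w^{k+1}=w^k+hp+\mu^k\xi^k,\qquad \xi^k=\frac{\tilde w}{\mu^k}\,(R+\bar u\Delta v+\bar v\Delta u). \tag{6}$$

We use the $P_*(\kappa)$ property in the following form:
$$d_i(Md)_i\le a_i-b_i,\quad a_i,b_i\ge0\ \text{ for all }i\quad\Longrightarrow\quad\sum b_i\le(1+4\kappa)\sum a_i. \tag{7}$$
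Taking $a=0$ shows that the systems in Steps 3 and 4 are nonsingular.

Interior-point paths of sufficient LCPs are known to be analytic [14]. We need a quantitative version.

**Lemma 1.** *Assume (4). There is a constant $c_0>0$ such that, with $\rho=c_0/\sqrt N$, the series $u(z)=\sum_{j\ge1}z^ju^{(j)}$ and $v(z)=\sum_{j\ge1}z^jv^{(j)}$ converge for complex $|z|\le\rho$. There they satisfy $u+v+uv=zg$ and $\|u\|,\|v\|\le1/4$. In particular,*
$$\|u^{(j)}\|,\ \|v^{(j)}\|\le\tfrac14\rho^{-j}. \tag{8}$$

*Proof.* Let $\mathcal L=\{(u,v)\in\mathbb C^{2n}:\tilde sv=M(\tilde xu)\}$, a space of dimension $n$, and let $F(u,v)=u+v+uv$. Let $\mathcal B\subset\mathbb C^n$ be the open ball about $0$ of radius $c/\sqrt{1+\kappa}$, with $c\le1/2$ small. Put
$$\Omega=\{(u,v)\in\mathcal L:\ \operatorname{Re}(1+u)>0,\ \operatorname{Re}(1+v)>0,\ F(u,v)\in\mathcal B\}.$$
We show that $F:\Omega\to\mathcal B$ is biholomorphic.

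On $\Omega$ let $\varphi=\arg(1+u)$ and $\psi=\arg(1+v)$. Then $\varphi+\psi=\arg(1+F)$ and
$$\operatorname{Im}u_i\operatorname{Im}v_i=|1+F_i|\Big(\sin^2\frac{\varphi_i+\psi_i}2-\sin^2\frac{\varphi_i-\psi_i}2\Big).$$
Apply (7) to $d=\tilde x\operatorname{Im}u$. Since $|\varphi_i-\psi_i|<\pi$, we obtain $\|\varphi-\psi\|\le C\sqrt{1+\kappa}\,\|F\|$. For small $c$ it follows that
$$\|\varphi\|,\ \|\psi\|\le1/10. \tag{9}$$

Next, $\operatorname{Re}u_i\operatorname{Re}v_i\le3-\operatorname{Re}(1+u_i)-\operatorname{Re}(1+v_i)$. So (7) with $d=\tilde x\operatorname{Re}u$, together with (9), shows that $\Omega$ is bounded. As $|(1+u_i)(1+v_i)|\ge1/2$, both factors have real parts bounded away from zero on $\Omega$. Thus $F:\Omega\to\mathcal B$ is proper.

If $F(u,v)=0$, then $\varphi=\psi=0$ and $u_iv_i=-u_i^2/(1+u_i)$, so (7) gives $u=v=0$. The derivative of $F$ at the origin is nonsingular.

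A proper holomorphic map between domains in $\mathbb C^n$ is onto. All its regular values have the same number of preimages, and its critical values have fewer [13, §15.1]. Hence every component of $\Omega$ contains the origin, and $F$ is a bijection without critical points.

Choose $c_0$ so that $zg\in\mathcal B$ for $|z|\le2\rho$, using $\|g\|\le C\sqrt n$. The Taylor coefficients of $F^{-1}(zg)$ obey the recursion of Steps 3 and 4, so this function is $(u(z),v(z))$.

The function $\log(1+u(z))$ vanishes at $0$, and by (9) its imaginary part has norm at most $1/10$. Expressing its coefficients as Fourier coefficients of the imaginary part bounds the $j$-th one by $\frac15(2\rho)^{-j}$. Thus $\|\log(1+u)\|\le1/5$ and $\|u\|\le1/4$ for $|z|\le\rho$. The same holds for $v$, and Cauchy's estimate gives (8). ∎

The proof uses only (4) and (7). If $M$ is block diagonal, the lemma therefore applies to each block with its own order and its own $\kappa$.

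## 3. The Iteration Complexity

**Theorem 1.** *There are constants $\eta,c>0$ with the following property. Let $r\ge1$ and $h=\eta N^{-(r+1)/(2r)}$, and use either*

(a) *the $\gamma$-rule with $0\le\gamma\le cN^{-1/2}$, or*

(b) *the safeguarded $\gamma$-rule with $\gamma\le c\sqrt h$.*

*Then the run is admissible and stops after $O(N^{(r+1)/(2r)}K)$ iterations.*

The proof rests on the next lemma. It asks the error in a coordinate to be small only on average over time, which will matter in Section 4.

**Lemma 2.** *There is a constant $\theta>0$ with the following property. Let $h$ be constant and let the iterates $0,\dots,k$ lie in $\mathcal N_\infty(\beta)$. Suppose that*

(i) *$\|\xi^j\|_1\le\theta hn$ for $j\le k$;*

(ii) *for every $i$ there is $k_i\le k$ such that $\tau_i=(k+1-k_i)h\le\theta$ and $\sum_{j=k_i}^k|\xi_i^j|\le\theta\tau_i$.*

*Then $\mu^{k+1}\le(1-h/2)\mu^k$, and $|w_i^{k+1}-\mu^{k+1}|\le\beta\mu^{k+1}$ for all $i$.*

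*Proof.* Put $\omega=w/\mu$ and $\zeta=\frac1n\sum\omega_i^{\ell+1}$. The $\omega_i$ have mean $1$ and lie in $[1-\beta,1+\beta]$. By convexity,
$$1\le\zeta\le\tfrac12\big((1+\beta)^{\ell+1}+(1-\beta)^{\ell+1}\big)<(1+\beta)^\ell.$$
So there is a constant $\sigma>0$ such that the drift $\omega_i(\zeta-\omega_i^\ell)$ is at least $\sigma$ when $\omega_i\le1-\beta+\sigma$, and at most $-\sigma$ when $\omega_i\ge1+\beta-\sigma$.

By (6) and (i), $|\mu^{j+1}/\mu^j-(1-h\zeta^j)|\le\theta h$. This proves the first claim. Since $h\le\theta$, it also gives
$$\omega_i^{j+1}-\omega_i^j=h\omega_i^j\big(\zeta^j-(\omega_i^j)^\ell\big)+O(\theta h+|\xi_i^j|).$$
By (ii), $\omega_i$ varies by $O(\theta)$ over the iterates $k_i,\dots,k+1$.

Suppose $\omega_i^{k+1}<1-\beta$. For small $\theta$ the drift is then at least $\sigma$ at the iterates $k_i,\dots,k$. Summing gives $\omega_i^{k+1}-\omega_i^{k_i}\ge(\sigma-C\theta)\tau_i>0$, a contradiction. The upper bound is symmetric. ∎

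*Proof of Theorem 1.* We use induction on $k$. For small $\eta$ we have $t=h/\rho=(\eta/c_0)N^{-1/(2r)}\le1/4$. By (8), $\|\Delta u\|,\|\Delta v\|\le t/3$, which gives positivity and (3). Moreover,
$$\|R\|_\infty\le\tfrac1{16}\sum_{j>r}jt^j\le(2t)^{r+1}\le4\eta h/c_0^2.$$

In case (a), $\|\bar u\Delta v+\bar v\Delta u\|_\infty\le C\gamma h\sqrt N$. In case (b), each index either has $\bar u_i=\bar v_i=0$ or satisfies (2) at both ends of the step. The same norm is then at most $4\gamma^2$.

For small $\eta$ and $c$ we therefore have $\|\xi^k\|_\infty\le\theta h$, and Lemma 2 applies with $k_i=k$. ∎

## 4. The Total Computational Complexity

The $\gamma$-rule measures how far a coordinate has moved. The following rule measures its energy, that is, the time integral of its squared speed. Fast coordinates are thereby held to a smaller tolerance than slow ones.

**The Energy Rule.** Take $r=1$ and $h=\eta/N$. Keep counters $b_i$, initially zero. After each step add
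$$h\big((u_i^{(1)})^2+(v_i^{(1)})^2+1+\kappa\big)$$
to $b_i$. In Step 2, refresh every index with $b_i\ge\eta$ and reset its counter to zero.

**Theorem 2.** (a) *For a sufficiently small constant $\eta$, the energy rule gives an admissible run. It stops after $O(NK)$ iterations and $O(NK)$ updates, and uses $O((1+\kappa)n^3K)$ arithmetic operations.*

(b) *With $r=1+\lceil\ln N\rceil$ and $\gamma=0$, the run of Theorem 1 stops after $O(\sqrt NK)$ iterations and $O(n\sqrt NK)$ updates. If $\ln(1+\kappa)\le n$, it uses $O(\sqrt{1+\kappa}\,n^{3.5}K)$ operations.*

*Proof.* (a) Assume that the iterates up to $k$ lie in $\mathcal N_\infty(\beta)$ and have tolerance $1/2$. By (8), one step adds at most $ChN=C\eta$ to the sum of all counters. Hence $b_i\le C\eta$ after step $k$, and the number of refreshes is at most $C$ times the number of steps.

Let $k_i$ be the iteration at which $i$ was last refreshed, or $0$ if it never was. Put $\tau_i=(k+1-k_i)h$, and let $\Lambda_i$ be the sum of $|\Delta u_i|+|\Delta v_i|$ over the steps $k_i,\dots,k$. The definition of $b_i$ and the Cauchy–Schwarz inequality give
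$$\tau_i\le\frac{C\eta}{1+\kappa},\qquad \Lambda_i^2\le2\tau_ib_i\le C\eta\tau_i\le\frac{C\eta^2}{1+\kappa}. \tag{10}$$
For small $\eta$ we get $\Lambda_i\le1/2$. This gives positivity, (3) and tolerance $1/2$ at the next iterate.

In each of the steps $j=k_i,\dots,k$, the numbers $|\bar u_i|,|\bar v_i|,|\Delta u_i|$ are at most $\Lambda_i$, and $R=\Delta u\Delta v$. By (6),
$$|\xi_i^j|\le C\Lambda_i(|\Delta u_i|+|\Delta v_i|).$$
Summing over $j$ gives $\sum_j|\xi_i^j|\le C\Lambda_i^2\le C\eta\tau_i$. Summing over $i$ at $j=k$, and using (8) and (10), gives
$$\|\xi^k\|_1\le\frac{C\eta}{\sqrt{1+\kappa}}\,\sqrt n\;h\sqrt N=C\eta hn.$$
For small $\eta$, Lemma 2 completes the induction. Each iteration and each update costs $O(n^2)$, and the initial inverse costs $O(n^3)$.

(b) Here $N^{1/(2r)}=O(1)$. An iteration makes at most $n$ updates and costs $O(n^3+rn^2+r^2n)$. ∎

## 5. The Lower Bounds

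In both theorems the LCP is fixed before the order and the step lengths are chosen. Its starting point lies on the central path.

**Theorem 3.** *Let $K\ge C$ and $n\ge CK^2\ln^2(2+\kappa)$. There is a $P_*(\kappa)$-LCP of order $n$ on which every admissible run that reduces the gap by the factor $e^{-K}$ makes at least $c\min\{N,n\sqrt N\}K$ updates. If $r=1$, it makes at least $cNK$ updates.*

**Theorem 4.** *Let $n\ge C\ln^2(2+\kappa)$. In each of the following cases there is a $P_*(\kappa)$-LCP of order $n$ on which every admissible run has $\mu^k\ge c\mu^0$ for all $k$:*

(a) *$r=1$, and the $\gamma$-rule is used with $CN^{-1/2}\le\gamma\le1/2$;*

(b) *$r$ is arbitrary, and the $\gamma$-rule, safeguarded or not, is used with $CN^{-1/4}\le\gamma\le1/2$.*

The idea is that a stale coordinate moves along a tangent of the hyperbola $x_is_i=\text{const}$. It loses a fraction of its product that is quadratic in the distance covered, and an affine scaling direction never gives this back.

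Say that an index $i$ makes *$S$ swings* if there are $S+1$ iterates at which $(s_i-x_i)/\sqrt\mu$ has modulus at least $8$ and alternates in sign.

**Lemma 3.** *Suppose that in iterations $0,\dots,k$ of an admissible run the index $i$ makes $S$ swings and is refreshed $U$ times. Let $\tilde w_i$ be its last stored product, let $Q^j$ be the vector $Q$ of step $j$, and put*
$$B=\tfrac12\ln(w_i^0/\tilde w_i)+2\sum_{j<k}|Q_i^j|.$$
*Then $S^2\le3UB$. If every refresh changes $\tilde x_i$ or $\tilde s_i$ by a relative amount at least $\gamma/2$, where $\gamma\le1/2$, then $\gamma S\le15B$.*

*Proof.* Let $(\tilde x_i,\tilde s_i)$ and $(\tilde x_i',\tilde s_i')$ be successive stored values. Write
$$\tilde x_i'/\tilde x_i=e^{-\chi-\delta},\qquad \tilde s_i'/\tilde s_i=e^{-\chi+\delta},$$
and let $\sigma$ be the sum of $|Q_i^j|$ over the intervening steps. From (5), $g<0$ and $\lambda\le2$ we get $2e^{-\chi}\cosh\delta\le2+2\sigma$. Hence
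$$\tfrac13\min(\delta^2,1)\le\ln\cosh\delta\le\chi+\sigma.$$
So $D=\chi+2\sigma$ is at least $\frac13\min(\delta^2,1)$ and at least $|\chi|$. The sum of $D$ over all refreshes is at most $B$.

Put $y=\frac12\ln(s_i/x_i)$, so that $s_i-x_i=2\sqrt{w_i}\sinh y$. At the $S+1$ chosen iterates $|y|>1.7$. By (2), the stored value of $y$ differs from $y$ by at most $\frac12\ln3<0.6$. The stored value changes by $\delta$ at a refresh, so $\sum\min(|\delta|,1)\ge S$. The Cauchy–Schwarz inequality gives $S^2\le3UB$.

Under the last hypothesis, $|\chi|+|\delta|\ge\ln(1+\gamma/2)\ge2\gamma/5$. Thus $D\ge\gamma^2/75$ and $U\le75B/\gamma^2$, which gives the second claim. ∎

We now construct LCPs that force many swings. The chain of gates below has the triangular matrix of Murty [12]. The use of many repeated coordinates to force a central path through many turns is in the spirit of [3].

A *block* has parameters $a\ge1$ and $o_0,\dots,o_J$, and three kinds of coordinates:

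* $m$ *drivers*, with $s_i=x_i$. Put $T=am^{-1/2}\sum_{\text{drivers}}x_i$ and $t_0=T-o_0$.
* $J$ *gates*, with $s_j=x_j+t_{j-1}$. Put $t_j=x_j+s_j-o_j$.
* $f\ge1$ *followers*, with $s_i=x_i+t_J/\sqrt f$.

These equations have the form $s=Mx+q$ with $M$ unit lower triangular. Solving them in order gives a positive point with all $w_i=1$, which we take as the start. There $T=T^0=a\sqrt m$.

Define $G_0(T)=T-o_0$ and $G_j(T)=|G_{j-1}(T)|-o_j$. A *tent block* has $o_j=2^{-j-1}T^0$. For it and $j\ge1$, induction gives
$$G_j(2lo_j)=(-1)^lo_j\qquad(0\le l\le2^j). \tag{11}$$
The function $G_j$ is linear between these points and has slope $1$ beyond the last.

**Lemma 4.** *The matrix of a block is in $P_*(a^2-1)$. At a positive feasible point where all $2\sqrt{w_i}\le E$, we have $|t_j-G_j(T)|\le jE$. For a tent block with $o_j\ge4E$, we have $|t_j-G_j(T)|\le2E$.*

*Proof.* Along any direction, gate $j$ satisfies $4\,dx_j\,ds_j=(dt_j)^2-(dt_{j-1})^2$, and the followers satisfy $4\sum dx_i\,ds_i\ge-(dt_J)^2$. The products of gates and followers therefore sum to at least
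$$-\tfrac14(dT)^2\ge-\tfrac{a^2}4\sum_{\text{drivers}}(dx_i)^2.$$
The drivers contribute the nonnegative products $(dx_i)^2$, and $a^2/4\le1+4(a^2-1)$. This proves the first claim.

At a positive point, $t_l=\sqrt{t_{l-1}^2+4w_l}-o_l$. Hence
$$|t_j-G_j(T)|\le\sum_{l=0}^{j-1}\min\{E,\ E^2/(2|t_l|)\}, \tag{12}$$
which proves the second claim.

In a tent block, $|t_{l+1}|\ge o_{l+1}-|t_l|-E$, and $|t_l|-o_l$ is nondecreasing in $l$. Thus $|t_l|+|t_{l'}|\ge o_{l'}-E$ whenever $l<l'$. Among any $k\ge2$ indices in $\{0,\dots,j-1\}$, the second smallest, $l'$, has $o_{l'}\ge2^{k-1}o_j\ge2^{k+1}E$. So the $k$-th smallest of $|t_0|,\dots,|t_{j-1}|$ is at least $2^{k-1}E$. The sum in (12) is therefore at most $E+\sum_{k\ge2}2^{-k}E\le2E$. ∎

Each of our LCPs is a direct sum of three parts:

* the *limiter*, a tent block with $a=\sqrt{1+\kappa}$, $m=\lfloor n/4\rfloor$, $f=1$, and the least $J$ for which $o_J\le e^{-K/2}$;
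* at most one further block, the *test block*, with $a^2\le1+\kappa$;
* coordinates with $s_i=x_i$, which bring the order up to $n$.

The limiter has $O(K+\ln N)$ gates, so its order is at most $n/2$ under our size conditions. The whole matrix is in $P_*(\kappa)$, and $\mu^0=1$.

Consider an admissible run that reaches $\mu\le e^{-K}$. Let $k^*+1$ be the first index at which it does so.

**Lemma 5.** *In every block $T$ decreases along the run. For $k\le k^*$ we have $h_k\le C_1N^{-1/2}$ and $\mu^{k+1}\asymp\mu^k$. Also $\sum_{k\le k^*}h_k\le CK$. The constants do not depend on the test block.*

*Proof.* For a driver, $u_i(z)=\sqrt{1+zg_i}-1$. All its Taylor coefficients of positive degree are negative, and the first is $g_i/2\le-c$. Also $x_i=\sqrt{w_i}$. Thus in every block
$$T^{k+1}\le(1-ch_k)T^k,\qquad T^k/T^0\asymp\sqrt{\mu^k}. \tag{13}$$
In particular $\mu^k\le C$.

By (3), on the segment from iterate $k$ to iterate $k+1$ we have $2\sqrt{w_i}\le E:=12\sqrt{\mu^k}$. In the limiter $o_1\ge4E>o_J$, so some $j\ge1$ has $4E\le o_j<8E$. On the segment, $t_j$ is affine and, by Lemma 4, within $o_j/2$ of $G_j(T)$.

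An affine function cannot change sign twice. By (11), the interval $[T^{k+1},T^k]$ therefore contains no three consecutive multiples of $2o_j$. Hence
$$T^k-T^{k+1}\le6o_j\le C\sqrt{\mu^k}\le CT^k/\sqrt N.$$
With (13), this gives the bound on $h_k$ and $\mu^{k+1}\asymp\mu^k$. Finally, $\sum h_k\le C\ln(T^0/T^{k^*+1})\le CK$. ∎

From now on $T$, $t_J$ and $f$ refer to the test block. Join the iterates $0,\dots,k^*$ by segments. Along this polygon $T$ decreases from $T^0$ to at most $Ce^{-K/2}T^0\le2^{-K/2}T^0$.

By (3), (13) and Lemma 5 there is a constant $C_2$, independent of the test block, with the following property. At every point of the polygon, the number
$$E(T)=C_2T/T^0$$
bounds all $2\sqrt{w_i}$, and it bounds $\sqrt\mu$ at both ends of the segment through that point. This gives a criterion for swings:

$(*)$ *If $t_J$ alternates in sign at $S+1$ successive points of the polygon, with $|t_J|\ge8\sqrt f\,E(T)$ at each, then every follower makes $S$ swings.*

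Indeed, move each point to an end of its segment at which $t_J$ has the same sign and no smaller modulus. This preserves the order of the points.

**Lemma 6.** *Let the test block have order $n'$, and put $N'=a^2n'$. Suppose $2C_1N^{-1/2}\le c_0/\sqrt{N'}$. Then for every follower $i$, in every accepted or trial step with $k\le k^*$,*
$$\sum_{j\ge1}h_k^j\big(|u_i^{(j)}|+|v_i^{(j)}|\big)\le Ch_k\sqrt{N'/f}. \tag{14}$$
*The quantity $B$ of Lemma 3, taken at $k^*$, satisfies*
$$B\le CK\Big(1+\frac{N'}{f\sqrt N}\Big). \tag{15}$$
*If $r=1$, then $B\le CK$ without any condition on $N'$.*

*Proof.* Apply Lemma 1 to the block, with $\rho'=c_0/\sqrt{N'}$, and fix $|z|\le\rho'$. The number $Z=\tilde s_iv_i(z)-\tilde x_iu_i(z)$ is the same for all followers. The sums $x_i+s_i=\sqrt{t_J^2/f+4w_i}$ agree up to constant factors, and hence so do the sums $\tilde x_i+\tilde s_i$.

Some follower has $|u_i|+|v_i|\le f^{-1/2}$. Therefore $|Z|\le C(\tilde x_i+\tilde s_i)f^{-1/2}$ for every follower. Solving for $u_i,v_i$ in terms of $Z$ and $u_i+v_i=zg_i-u_iv_i$ gives
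$$|u_i|+|v_i|\le|zg_i|+|u_iv_i|+Cf^{-1/2}.$$
Since $|u_i|\le1/4$ and $\rho'\le Cf^{-1/2}$, we get $|u_i|+|v_i|\le Cf^{-1/2}$. Cauchy's estimate and $h_k\le\rho'/2$ now give (14).

Consequently $|Q_i^k|\le Ch_k^2N'/f$, while $\sum h_k^2\le CK/\sqrt N$ by Lemma 5. The logarithmic term of $B$ is $O(K)$ by (4). This proves (15). For $r=1$ we have $Q=0$. ∎

*Proof of Theorem 3.* Suppose first that $\kappa$ is below a constant. No test block is needed. By (4) and Lemma 5, each stored product changes by a bounded factor from one iteration to the next. It falls from $1$ to $O(e^{-K})$, so every index is refreshed at least $cK$ times.

For larger $\kappa$, take a test block with $a=\sqrt{1+\kappa}$ and $m=f=\lfloor\nu n\rfloor$, where $\nu$ is a small constant. Let $P\ge1$ be the largest integer with $2^{P+2}\le a/(9C_2)$, and let $H=\lfloor K/2\rfloor-1$. We use $J=PH$ gates. The size condition gives $J\le\sqrt f$. Hence $N'\le3(1+\kappa)f$, and Lemma 6 applies if $\nu$ is small.

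For $A>0$, let $\Phi_A$ be the map that subtracts $(2^P-1)A$ and then applies $t\mapsto|t|-2^{P-j}A$ for $j=1,\dots,P$. As in (11),

* $\Phi_A(t)=-t$ for $|t|\le A$;
* $\Phi_A((2l-1)A)=(-1)^lA$ for $1\le l\le2^P$;
* $\Phi_A(t)=t-(2^{P+1}-2)A$ for $t\ge(2^{P+1}-1)A$.

For $1\le j\le H$ put $A_j=2^{j-H-P-2}T^0$ and $W_j=(2^{P+1}-2)A_j$. Choose the offsets so that
$$G_J(T)=\Phi_{A_H}\circ\dots\circ\Phi_{A_1}(T-W_1).$$
By induction, the input of $\Phi_{A_j}$ equals $T-W_j$ whenever $T\ge W_j+A_j$. So at the points
$$T=W_j+(2l-1)A_j\qquad(1\le l\le2^P)$$
we have $G_J(T)=(-1)^{l+H-j}A_j$. These points lie in $[2^{-K/2}T^0,T^0]$, and different $j$ give disjoint ranges.

At each of these points, $A_j\ge2^{-P-2}T\ge9\sqrt f\,E(T)$, while Lemma 4 gives $|t_J-G_J(T)|\le\sqrt f\,E(T)$. By $(*)$, every follower makes
$$S\ge(2^P-1)H\ge c\sqrt{1+\kappa}\,K$$
swings. By Lemmas 3 and 6, it is refreshed at least
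$$\frac{S^2}{3B}\ge\frac{c(1+\kappa)K}{1+(1+\kappa)/\sqrt N}\ge c\min\{1+\kappa,\sqrt N\}K$$
times, and at least $c(1+\kappa)K$ times if $r=1$. There are $\lfloor\nu n\rfloor$ followers. ∎

*Proof of Theorem 4.* Fix $K$ as a sufficiently large constant, and suppose that a run reaches $\mu\le e^{-K}$. As test block take a tent block with $f=1$ and the largest $J$ for which $o_J\ge10C_2$. Apply (11), Lemma 4 and $(*)$ at the multiples of $2o_J$ in $[T^0/2,T^0]$. The follower makes $S\ge2^{J-1}\ge cT^0$ swings.

(a) Take $a=\sqrt{1+\kappa}$ and $m=\lfloor n/4\rfloor$. Then $S\ge c\sqrt N$ and $B\le C$. Lemma 3 gives $\gamma=O(N^{-1/2})$.

(b) Take $a=(1+\kappa)^{1/4}$ and $m=\lceil\sqrt n\,\rceil$. Then $S\ge cN^{1/4}$. Since $J=O(\ln N)=O(\sqrt n)$, we have $N'\le C\sqrt N$. Lemma 6 applies and gives $B\le C$.

By (14), a trial step moves the follower by $O(N^{-1/4})$ relative to its stored values. This is at most $\gamma/2$. So even a refresh caused by the safeguard changes a stored value by a relative amount at least $\gamma/2$. Lemma 3 gives $\gamma=O(N^{-1/4})$.

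In both cases this contradicts the hypothesis on $\gamma$ when its constant is large enough. ∎

Theorem 4(a) matches Theorem 1(a). For the safeguarded rule, Theorem 4(b) matches Theorem 1(b) with $r=1+\lceil\ln N\rceil$. For correctors without the safeguard, our results place the threshold between the orders $N^{-1/2}$ and $N^{-1/4}$ but do not determine it.

The lower bounds use the right-hand side only through $-C\mu\le p_i\le-c\mu$. They therefore hold as well for the classical affine scaling direction $p=-w$. They make no claim about methods with separate centering steps, with iterative refinement of the linear systems, or with stored values that are not taken from earlier iterates.
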